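# Iterative Machine Teaching by Resonance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many correctly labelled examples from a given pool are needed to teach a least-squares student that runs stochastic gradient descent with momentum. For a pool of volume $V$ in $\mathbb R^d$, the analysis of Liu et al. (2017) gives at best $O(V^{-2}\log\frac1\epsilon)$ examples. We show that the room for improvement is governed by a sharp threshold in the learning rate. Below it, which includes plain SGD with any stable learning rate, no teacher beats this bound in the worst case. Above it, the worst-case iterative teaching dimension of a momentum student is $\Theta(d\log\frac1V+\log\frac1\epsilon)$, an exponential improvement in $V$. Learning rate $0.1$ with momentum $0.9$ is above the threshold. The optimal teacher drives the student into resonance and uses the resulting large error to take long steps. If one example is not too correlated with the others, the order of the examples alone gives a polylogarithmic dependence on $V$. This holds even for a single periodic order, chosen without knowledge of the labels, the target or the student's parameters.

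## 1 Introduction

In iterative machine teaching, a teacher picks one example per round, and the student applies a fixed update rule to it. The number of rounds needed to bring the student to a target is the *iterative teaching dimension*. Liu et al. (2017) introduced this model and proved that a teacher with a rescalable pool can make the error decay geometrically.

Their rate depends on the *pool volume* $V$, which measures how well the pool covers its weakest direction. The guaranteed contraction of the squared error is at best $1-V^2$ per round. Nearly collinear features make $V$ tiny, and the guarantee then says little.

Liu et al. also observed that the teaching dimension belongs to the student's algorithm and may differ between two algorithms for the same model. They analysed only plain SGD. This suggests two questions: *is the factor $V^{-2}$ necessary, and how much can it change when the student uses another standard optimizer?*

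We answer both for the square loss and SGD with learning rate $\eta$ and momentum $\beta$. Our teachers never change a label and never enlarge an example. We identify a threshold $\eta_*(\beta)$ and prove the following bounds.

| Student | Teacher | Number of examples |
|---|---|---|
| $\eta<\eta_*$ | optimal | $\Theta(V^{-2}\log\frac1\epsilon)$ |
| $\eta>\eta_*$, $\beta>0$ | optimal | $\Theta(d\log\frac1V+\log\frac1\epsilon)$ |
| $\eta_*<\eta<2(1+\beta)$ | chooses only the order | $O(d\log\frac dV\log\frac d{V\epsilon})$ |
| $\eta_*<\eta<2(1+\beta)$ | uses one order for all targets | $O(d^6\log^2\frac2V+d^4\log\frac2V\log\frac1\epsilon)$ |

The first two rows are worst cases over pools, and their upper bounds hold for every pool. The last two rows assume that some example is not too correlated with the rest.

The speedup needs both momentum and a teacher. On every pool of small volume, plain SGD with a stable learning rate needs $\Omega(V^{-2})$ examples under any teacher. A momentum student needs as many under random sampling.

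## 2 Related Work

**Iterative teaching.** The work of Liu et al. (2017) was extended to black-box students (Liu et al., 2018) and to label synthesis (Liu et al., 2021). These analyses contract the error one step at a time. Lessard et al. (2019) treat teaching with synthesized examples as time-optimal control, and find numerically that indirect trajectories can be much shorter than greedy ones. Our teachers also take indirect routes. We know of no earlier bound for correctly labelled pools that is logarithmic in the volume.

**Row-action methods and momentum.** Greedy teaching of least squares is the relaxation method of Agmon (1954) and Motzkin and Schoenberg (1954), for which the rate $1-V^2$ is classical. Momentum (Polyak, 1964) under random sampling is analysed by Kidambi et al. (2018), Loizou and Richtárik (2020), Bollapragada et al. (2022) and Garg and Dereziński (2026). The resulting complexities, including the accelerated ones, are polynomial in the condition number. Our change of variables (2) is standard (Ghadimi et al., 2015; Sebbouh et al., 2021). The use of long steps to overcome ill-conditioning goes back at least to Young (1953). Here the step size is fixed, and the teacher has to build long steps from short ones.

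**Resonance and stability.** Banman et al. (2022) showed that covariate shift can make SGD with momentum diverge through parametric resonance. Our teacher uses this mechanism deliberately. The constant $\eta_c$ below is the circle-criterion bound of Ugrinovskii et al. (2022) for the sector $[0,1]$. Our threshold is a worst-case switching threshold of the kind surveyed by Margaliot (2006), and we analyse it with a norm in the style of Rota and Strang (1960).

**Data ordering.** Well-chosen permutations can improve the dependence of SGD on the number of epochs or examples (Rajput et al., 2022; Lu et al., 2022). Adversarial orders can damage training (Shumailov et al., 2021). Our orders may repeat examples, and they improve the dependence on conditioning.

## 3 Teaching a Momentum Student

**Pool.** The pool $\mathcal D$ is a finite set of unit vectors that spans $\mathbb R^d$, where $d\ge2$. The label of $x$ is $\langle w^*,x\rangle$. We write $|\cdot|$ for the Euclidean norm and use the scale-invariant form of the pool volume.

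**Definition 1 (Pool Volume).** $\displaystyle V(\mathcal D)=\min_{|u|=1}\max_{x\in\mathcal D}|\langle u,x\rangle|$.

**Teaching protocol.** In round $t$ the teacher gives $(\gamma_tx_t,\gamma_t\langle w^*,x_t\rangle)$, with $x_t\in\mathcal D$ and $\gamma_t\in[0,1]$. We call $a_t=\gamma_t^2$ the *weight*, and an example of weight zero a *blank*. This is the rescalable pool of Liu et al. with radius one and correct labels. Some restriction on labels is needed for the question to have content, since arbitrary real labels teach plain SGD exactly in $d$ rounds.

**Algorithm.** The loss is $\frac12(\langle w,x\rangle-y)^2$. With $e_t=w_t-w^*$, the gradient is $g_t=a_t\langle x_t,e_t\rangle x_t$. The student has fixed $\eta>0$ and $\beta\in[0,1)$, starts with $w_{-1}=w_0$, and updates by

$$w_{t+1}=w_t-\eta g_t+\beta(w_t-w_{t-1}).\tag{1}$$

Put $h=\eta/(1-\beta)$ and $p_t=(e_t-\beta e_{t-1})/(1-\beta)$. Then (1) becomes

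$$p_{t+1}=p_t-hg_t,\qquad e_{t+1}=\beta e_t+(1-\beta)p_{t+1},\qquad p_0=e_0.\tag{2}$$

We call $p_t$ the *resting error*, because $e$ converges to it if only blanks follow. The *state* is $s_t=(p_t,e_t)$, with norm $\|s_t\|=\max(|p_t|,|e_t|)$.

**Teaching dimension.** Let $0<\epsilon\le\frac12$. The student is *taught* at time $T$ if $\|s_T\|\le\epsilon|e_0|$. This means that it is close to the target and stays close if only blanks follow. Let $\mathrm{TD}(\mathcal D,\epsilon)$ be the least $T$ such that, for all $w_0$ and $w^*$, some sequence of at most $T$ examples teaches the student. Let $\mathrm{TD}(d,V,\epsilon)$ be its supremum over pools in $\mathbb R^d$ of volume at least $V$.

The positive constants $c,C$, and those in $O,\Omega,\Theta$, depend only on $\eta$ and $\beta$ unless stated otherwise. All proofs are in Appendix A.

## 4 Teaching by an Omniscient Teacher

### 4.1 Intuition and teaching algorithm

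While the teacher shows a fixed $x$, the resting error moves only along $x$. At weight $a$, the pair $(\langle x,p\rangle,\langle x,e\rangle)$ is multiplied by

$$A_a=\begin{pmatrix}1&-ha\\1-\beta&\beta-\eta a\end{pmatrix}.$$

Write $A=A_1$ and $(P_k,E_k)=A^k(1,1)$. Suppose that the student starts at rest, sees $x$ for $k$ rounds, and then coasts to rest on blanks. Its error along $x$ is then multiplied by $P_k$.

**Definition 2 (Overshoot).** $\rho(\eta,\beta)=\sup_{k\ge1}|P_k|$.

**Proposition 3 (Threshold).** *Let $\eta_c=2(1-\beta)^2/(1+\beta)$. There is $\eta_*=\eta_*(\beta)$ in $[\eta_c,\,2(1-\beta)]$ such that $\rho<1$ for $\eta<\eta_*$ and $\rho>1$ for $\eta>\eta_*$. In the second case $P_k<-1$ for some $k$.*

In particular $\eta_*(0)=2$. Numerically, $\eta_*(0.9)\approx0.032$.

Above the threshold, alternating bouts of $x$ with pauses makes the error along $x$ grow geometrically. A large error produces a large gradient, so the teacher can move the student far along $x$ in few rounds.

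**Lemma 4 (Amplification).** *Let $\eta>\eta_*$. For every $(p,e)\in\mathbb R^2$ with $p\ne0$ and every $\Delta\in\mathbb R$, some product of $O(\log(2+|\Delta/p|))$ matrices $A_a$, with $a\in[0,1]$, takes the first coordinate to exactly $p+\Delta$.*

Amplification needs a nonzero error to start from. The next lemma guarantees one.

**Lemma 5 (Elimination).** *Let $V(\mathcal D)\ge V$. Every $z\in\mathbb R^d$ is a combination $\sum_i\alpha_ix_i$ of at most $d$ pool examples, with $\sum_i|\alpha_i|\le|z|/V$, such that every nonempty index set $S$ satisfies*

$$\max_{i\in S}|\langle x_i,z_S\rangle|\ge V^2\alpha(S),\qquad\text{where } z_S=\sum_{i\in S}\alpha_ix_i,\quad\alpha(S)=\sum_{i\in S}|\alpha_i|.$$

> **Algorithm 1. The resonant teacher**
>
> 1. Write $w_0-w^*=\sum_{i\in S}\alpha_ix_i$ as in Lemma 5, with all $\alpha_i\neq0$.
> 2. While $S$ is nonempty:
>    - choose $i\in S$ that maximizes $|\langle x_i,p\rangle|$;
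>    - show $x_i$ with the weights given by Lemma 4 for $\Delta=-\alpha_i$;
>    - remove $i$ from $S$.
> 3. Show blanks until the student is taught.

### 4.2 Below the threshold: the pool volume bound is optimal

**Theorem 6.** *Let $\eta<\eta_*$. There is $c>0$ such that, for all $d\ge2$, $0<V\le c/d$ and $\epsilon\le\frac12$,*

$$\mathrm{TD}(d,V,\epsilon)=\Theta\big(V^{-2}\log\tfrac1\epsilon\big).$$

The lower bound applies to every teaching sequence, however far ahead it is planned. Two natural baselines are slow on *every* pool.

**Proposition 7.** *Let $\mathcal D$ be any pool, and let $V=V(\mathcal D)$.*

*(a) If $\eta<\eta_c$, and in particular if $\beta=0$ and $\eta<2$, then*

$$\mathrm{TD}(\mathcal D,\epsilon)\ge\frac{2(1-\epsilon)^2(1-\eta/\eta_c)}{hV^2}.$$

*(b) Suppose that $4hV^2\le1-\beta$ and that the pairs $(x_t,a_t)$ are drawn independently from any fixed distribution. Then some $e_0\neq0$ satisfies $\mathbb E\|s_T\|\ge(1-2hV^2)^T|e_0|$ for all $T$.*

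*(c) If $\eta<2(1-\beta)$, then uniform sampling with weight one gives $\mathbb E|e_t|^2\to0$.*

Part (c) is a standard fact. We include it to show that students with $\eta_*<\eta<2(1-\beta)$ are ordinary convergent learners when nobody teaches them.

### 4.3 Above the threshold: exponential speedup in the volume

**Theorem 8.** *Let $\beta>0$ and $\eta>\eta_*$. On every pool of volume at least $V$, Algorithm 1 teaches with $O(d\log\frac2V+\log\frac1\epsilon)$ examples. Moreover, there is $c>0$ such that, for all $d\ge2$, $0<V\le c/d$ and $\epsilon\le\frac12$,*

$$\mathrm{TD}(d,V,\epsilon)=\Theta\big(d\log\tfrac1V+\log\tfrac1\epsilon\big).$$

Crossing the threshold therefore has two effects. The dependence on $1/V$ drops from quadratic to logarithmic, and the cost of additional accuracy no longer depends on the pool or the dimension.

## 5 Teaching by a Less Capable Teacher

We now forbid rescaling and blanks. Every weight is one, and the teacher chooses only which pool example comes next.

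Throughout this section $\beta>0$ and $\eta_*<\eta<2(1+\beta)$. The upper limit says that the student converges on a single repeated example. Using Proposition 3, fix $k$ and $\mu\in(0,1)$ with

$$(1-P_k)(1-\mu^2)>2.\tag{3}$$

Constants may now also depend on $k$ and $\mu$.

**Definition 9 (Anchor).** An example $x_\circ\in\mathcal D$ is an *anchor* if $|\langle x_\circ,x\rangle|\le\mu$ for every other $x\in\mathcal D$.

For $(\eta,\beta)=(0.1,0.9)$ we may take $\mu=0.6$. The other examples may be arbitrarily close to one another, so an anchor places no lower bound on $V$.

### 5.1 The ordering teacher

A long bout of the anchor takes the place of a pause. Let $Q=I-x_\circ x_\circ^\top$ and $\Pi_\circ(p,e)=(Qp,Qp)$. For a unit vector $u$, let $R_u(\lambda)=I+(\lambda-1)uu^\top$, applied to both parts of the state. We call a finite sequence of examples a *word* and identify it with the linear map that it induces on states.

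**Lemma 10 (Long Steps from Order Alone).** *Let $x_\circ$ be an anchor, $x\in\mathcal D\setminus\{x_\circ\}$ and $u=Qx/|Qx|$. For all $\lambda\in\mathbb R$ and $\delta\in(0,\frac12]$ there is a word $W$ in $x$ and $x_\circ$, of length $O\big(\log^2\frac{2+|\lambda|}\delta\big)$, such that*

$$\|W-R_u(\lambda)\Pi_\circ\|\le\delta.$$

Two unaltered examples can thus imitate a gradient step of any size and either sign. The proof encodes the digits of $\log|\lambda|$ in the lengths of the anchor bouts.

**Theorem 11.** *On every pool of volume $V$ that has an anchor, an omniscient teacher can teach with $O\big(d\log\frac dV\,\log\frac d{V\epsilon}\big)$ unaltered examples.*

For odd $d$, the hard pools of Theorems 6 and 8 contain an example orthogonal to all the others. So the threshold $\eta_*$ is sharp for ordering teachers too, and for constant $\epsilon$ Theorem 11 is optimal up to one logarithmic factor.

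### 5.2 The blind teacher

A *blind* teacher knows the inputs in the pool and the numbers $\eta$ and $\beta$. It does not know the labels, $w^*$ or $w_0$, and it receives no feedback.

**Theorem 12.** *Every pool of volume $V$ that has an anchor admits one periodic sequence of unaltered examples with the following property. For every $\epsilon$ there is a time*

$$T=O\big(d^6\log^2\tfrac2V+d^4\log\tfrac2V\,\log\tfrac1\epsilon\big)$$

*at which the student is taught, whatever $w_0$ and $w^*$ are.*

If $\kappa$ is the condition number of $\sum_{x\in\mathcal D}xx^\top$, then $V^{-2}\le d\kappa$. So SGD with constant hyperparameters and a suitable fixed data order solves every consistent least-squares problem on these inputs in $\mathrm{poly}(d,\log\kappa)\log\frac1\epsilon$ steps.

If blanks are allowed, Theorems 11 and 12 hold for *every* pool, with weights in $\{0,1\}$. To see this, append an unused coordinate and take its basis vector as the anchor. It acts as a blank, and the proofs use only the volume within $x_\circ^\perp$.

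## 6 Discussion

**A fast teacher must first increase the error.** Let $e_0=u$ attain the minimum in Definition 1. Then $|\langle u,g_t\rangle|\le V|e_t|$. By (2), any sequence that teaches in $T$ rounds satisfies

$$T\cdot\max_{t<T}|e_t|\ge\frac{1-\epsilon}{hV}.$$

The large excursions of Algorithm 1 are therefore unavoidable. No analysis that decreases the error in every round can give Theorem 8.

**Scope.** Our bounds count examples. They do not give a faster linear solver, because computing the sequence requires solving linear systems in the pool. They assume the square loss, consistent labels and exact knowledge of $\eta$ and $\beta$. The constants are not uniform as $\eta$ approaches $\eta_*$.

**Open cases.** We do not determine the teaching dimension at $\eta=\eta_*$. We also do not know whether the second logarithm in Theorem 11 is needed, and we have not optimized the powers of $d$ in Theorem 12.

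## 7 A Worked Example

Take $\eta=0.1$ and $\beta=0.9$, so that $h=1$. Recursion (2) gives the following values.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $P_k$ | 1 | 0 | −0.9 | −1.62 | −2.106 | −2.3328 |
| $E_k$ | 1 | 0.9 | 0.72 | 0.486 | 0.2268 | −0.02916 |

The student is above the threshold, and (3) holds with $k=5$ and $\mu=0.6$. The matrix $A_0^{20}A^5$ has an eigenvalue close to $-2.02$. A cycle of five showings and twenty blanks therefore roughly doubles the error along an example.

For $V=10^{-6}$, Algorithm 1 needs an amplification of order at most $V^{-2}\approx2^{40}$ for each example. This takes about a thousand rounds per dimension. Plain SGD with the same effective step, $\eta=1$ and $\beta=0$, needs at least $2.5\times10^{11}$ rounds just to halve its error from a worst-case start, by Proposition 7(a).

## 8 Concluding Remarks

With correct labels, the $V^{-2}\log\frac1\epsilon$ bound for pool-based teaching is optimal below the resonance threshold. Above the threshold, the optimal bound for a momentum student is $d\log\frac1V+\log\frac1\epsilon$. Two standard optimizers for the same model can thus have exponentially different iterative teaching dimensions, and the order of the data is enough to produce an exponential gap.

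## Appendix A. Details of the Proofs

Let $\Pi(p,e)=(p,p)$. We use the identities

$$A_a=aA+(1-a)A_0,\qquad A_0=\beta I+(1-\beta)\Pi,\qquad A_0^j=\Pi+\beta^j(I-\Pi).$$

The characteristic polynomial of $A$ is $\chi(z)=z^2-(1+\beta-\eta)z+\beta$. Its roots lie in the open unit disc exactly when $0<\eta<2(1+\beta)$.

We also need an energy identity. Put $q_t=(e_{t-1}-e_t)/(1-\beta)$, so that $p_t=e_t-\beta q_t$ and $q_{t+1}=\beta q_t+hg_t$. Let $\Phi_t=|p_t|^2+\beta|q_t|^2$. Then $\Phi_0=|e_0|^2$ and $\|s_t\|^2\le2\Phi_t$. Expanding gives

$$\Phi_{t+1}-\Phi_t=-2h\langle g_t,e_t\rangle+2h\beta(1+\beta)\langle g_t,q_t\rangle+h^2(1+\beta)|g_t|^2-\beta(1-\beta^2)|q_t|^2.$$

Complete the square with $b_t=q_t-hg_t/(1-\beta)$, and use $|g_t|^2=a_t\langle g_t,e_t\rangle$. This yields

$$\Phi_{t+1}-\Phi_t=-2h\Big(1-\frac{a_t\eta}{\eta_c}\Big)\langle g_t,e_t\rangle-\beta(1-\beta^2)|b_t|^2.\tag{4}$$

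### Proof of Proposition 3

Define $\eta_*=\sup\{\eta:\rho(\eta,\beta)\le1\}$. If $\eta\le\eta_c$, then (4) in dimension one gives $P_k^2\le\Phi_k\le1$. Hence $\eta_*\ge\eta_c$. Since $P_1=1-h$, we also have $\eta_*\le2(1-\beta)$. By definition, $\rho>1$ for $\eta>\eta_*$.

Suppose that $\rho(\eta,\beta)\le1$ and $0<a<1$. We show that $\rho(a\eta,\beta)<1$. The matrix for learning rate $a\eta$ is

$$A_a=aA+(1-a)\beta I+(1-a)(1-\beta)\Pi.$$

Expand $A_a^k(1,1)$ and use $\Pi A^j(1,1)=P_j\cdot(1,1)$. The first coordinate is a convex combination of products of the numbers $P_j$, and all these products lie in $[-1,1]$.

For $k\ge1$, the terms with no factor $A$ have value $1$, and those with exactly one have value $1-h\ne1$. Both kinds have positive total weight, so the combination lies strictly between $-1$ and $1$. It also tends to zero as $k\to\infty$, because $a\eta<2(1+\beta)$. Thus $\rho(a\eta,\beta)<1$, and so $\rho<1$ for every learning rate below $\eta_*$.

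Finally, suppose that $P_k\ge-1$ for all $k$. We show that $P_k\le1$ for all $k$, which proves the last claim. The sequence $P_k$ decreases as long as $E_k>0$, so we may assume that there is a first $j$ with $E_j\le0$. From $E_j=\beta E_{j-1}+(1-\beta)P_j$ we get $P_j\le E_j\le0$. Hence $(P_j,E_j)=P_j\cdot(1,\theta)$ for some $\theta\in[0,1]$.

Consider the convex hull of $(1,0)$ and the points $A^i(1,1)$, $i\ge0$. It contains $(1,\theta)$, and its first coordinates are at least $-1$. It is invariant under $A$, because $A(1,0)=(1,1-\beta)$. Therefore $P_{j+i}\le|P_j|\le1$ for all $i\ge0$. ∎

### Proof of Lemma 4

Fix $k$ with $P_k<-1$, and fix $r\in(1,|P_k|)$. Choose $\xi>0$ so that $A^k(1,e)$ has first coordinate at most $-r$ whenever $|e-1|\le\xi$. A blank preserves $p$ and multiplies $e-p$ by $\beta$. So for a large constant $m$, the matrix $B=A_0^mA^k$ maps the cone $K=\{|e-p|\le\xi|p|\}$ into itself. On $K$ it multiplies the first coordinate by a factor of at most $-r$.

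To enter $K$, first apply whichever of $A_0$ and $A$ gives the larger first coordinate in absolute value. The new state $(p',e')$ satisfies

$$|p'|=\max(|p|,|p-he|)\ge\max(|p|,\,h|e|/2).$$

Hence $|e'|\le C|p'|$, and a constant number of blanks brings the state into $K$.

Now apply $B$ repeatedly. After $n$ applications the first coordinate has modulus at least $r^n|p|$, and its sign alternates with $n$. So for some $n=O(\log(2+|\Delta/p|))$, the number $p+\Delta$ lies between $p$ and the final first coordinate.

Multiply all weights in this sequence by a common factor $\theta\in[0,1]$. The final first coordinate is continuous in $\theta$ and equals $p$ at $\theta=0$. It therefore equals $p+\Delta$ for some $\theta$. ∎

### Proof of Lemma 5

Let $\|z\|_{\mathcal D}$ be the least value of $\sum_i|\alpha_i|$ over all representations $z=\sum_i\alpha_ix_i$. This is a norm whose unit ball is the convex hull of $\pm\mathcal D$. The support function of that ball is at least $V$ on unit vectors, so $\|z\|_{\mathcal D}\le|z|/V$.

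Take a basic optimal solution of this linear program. It has at most $d$ nonzero coefficients. Each of its sub-sums is also optimal, since a cheaper representation of $z_S$ would give a cheaper one of $z$. Hence $\alpha(S)\le|z_S|/V$, and

$$V^2\alpha(S)^2\le|z_S|^2=\sum_{i\in S}\alpha_i\langle x_i,z_S\rangle\le\alpha(S)\max_{i\in S}|\langle x_i,z_S\rangle|.\qquad∎$$

### Proof of Theorem 6

**Upper bound.** Use the constant weight $a=\min(1,\eta_c/(2\eta))$, and choose $x_t$ to maximize $|\langle x_t,e_t\rangle|$. By (4),

$$\Phi_{t+1}-\Phi_t\le-haV^2|e_t|^2-\beta(1-\beta^2)|b_t|^2.$$

Since $|q_t|\le|b_t|+h|e_t|/(1-\beta)$, we have $\Phi_t\le C(|e_t|^2+\beta|b_t|^2)$. Thus $\Phi_{t+1}\le(1-cV^2)\Phi_t$, which gives the bound.

**A contracting norm.** Since $\rho<1$, we have $h<2$, so the spectral radius of $A$ is less than one. Choose $r<1$ above this spectral radius and so close to $1$ that $|P_j|\le r^j$ for all $j\ge0$. For $z\in\mathbb R^2$ define

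$$N(z)=\sup_{j\ge0}r^{-j}\,|(A^jz)_1|.$$

This is finite. It is a norm because the forms $z_1$ and $(Az)_1=z_1-hz_2$ are independent.

Clearly $N(Az)\le rN(z)$. Also $N(1,1)=1$, so $N(\Pi z)=|z_1|\le N(z)$ and hence $N(A_0z)\le N(z)$. With $\nu=1-r$, convexity gives

$$N(A_az)\le(1-\nu a)N(z)\qquad(0\le a\le1).\tag{5}$$

**The pool.** Let $f,u$ be orthonormal, and put $v=2V$ and $\sigma=\sqrt{1-v^2}$. We may assume that $v^2\le\frac12$ and $V\le1/d$. The pool consists of

$$x^\pm=\sigma f\pm vu\tag{6}$$

and an orthonormal basis of $\{f,u\}^\perp$.

Suppose that a unit vector $y$ has $|\langle x,y\rangle|\le M$ for all pool examples $x$. Then $\sigma|\langle f,y\rangle|+v|\langle u,y\rangle|\le M$, so the component of $y$ in the plane of $f$ and $u$ has norm at most $M/v$. Thus $1\le M^2(v^{-2}+d-2)\le M^2/V^2$. The volume is therefore at least $V$.

**Lower bound.** Start from $e_0=u$. Write $z=(\langle f,p\rangle,\langle f,e\rangle)$, $\bar p=\langle u,p\rangle$ and $\bar e=\langle u,e\rangle$. Examples other than $x^\pm$ act on these variables as blanks. Showing $x^\pm$ with weight $a$ gives

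$$z'=A_{a\sigma^2}z\mp a\sigma v\bar e\,(h,\eta),\qquad\bar p'=\bar p\mp hav(\sigma z_2\pm v\bar e).$$

Put $K=8N(h,\eta)/\nu$. We claim that, for $v$ below a suitable constant, every teaching sequence preserves

$$\bar p>0,\qquad|\bar e-\bar p|\le\bar p,\qquad N(z)\le Kv\bar p.\tag{7}$$

These conditions hold initially. If they hold before a step, then $|\bar e|\le2\bar p$ and $|z_2|\le Cv\bar p$. Hence, for a constant $C_1$,

$$|\bar p'-\bar p|\le C_1av^2\bar p.\tag{8}$$

Assume that $C_1v^2\le\min(\nu/4,(1-\beta)/2)$. Then $\bar p'>0$, and

$$|\bar e'-\bar p'|=\beta|\bar e-\bar p'|\le\beta(1+C_1v^2)\bar p\le(1-C_1v^2)\bar p\le\bar p'.$$

By (5), $\sigma^2\ge\frac12$ and (8),

$$N(z')\le\Big(1-\frac{\nu a}2\Big)Kv\bar p+2av\bar p\,N(h,\eta)=\Big(1-\frac{\nu a}4\Big)Kv\bar p\le Kv\bar p'.$$

This proves (7). Now (8) gives $\bar p_T\ge(1-C_1v^2)^T$, so teaching requires $T\ge\log(1/\epsilon)/(2C_1v^2)$. ∎

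### Proof of Proposition 7

(a) Let $e_0=u$ attain the minimum in Definition 1. By (4),

$$\sum_t|g_t|^2\le\sum_t\langle g_t,e_t\rangle\le\frac1{2h(1-\eta/\eta_c)}.$$

Also $|\langle u,g_t\rangle|\le V|g_t|$. If the student is taught at time $T$, then Cauchy–Schwarz gives

$$1-\epsilon\le\langle u,p_0-p_T\rangle\le hV\sqrt{\frac T{2h(1-\eta/\eta_c)}}.$$

Rearranging proves the claim.

(b) The least eigenvalue $\lambda$ of $H=\mathbb E[axx^\top]$ is at most $V^2$. Let $e_0$ be a corresponding unit eigenvector. The pair $(\bar p,\bar e)=\mathbb E(\langle e_0,p_t\rangle,\langle e_0,e_t\rangle)$ starts at $(1,1)$ and evolves by $A_\lambda$.

If $|\bar e-\bar p|\le\bar p$, then $|\bar p'-\bar p|\le2hV^2\bar p$. Since $2hV^2\le(1-\beta)/2$, the calculation after (8) gives $|\bar e'-\bar p'|\le\bar p'$. By induction, $\mathbb E\|s_T\|\ge\bar p_T\ge(1-2hV^2)^T$.

(c) Now $H=\mathbb E[xx^\top]$ is positive definite. Write $|e|_H^2=e^\top He$. Conditionally on the past,

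$$\mathbb E|p_{t+1}|^2=|p_t|^2-2h\,p_t^\top He_t+h^2|e_t|_H^2.$$

The definition of $p_t$ gives

$$2p_t^\top He_t\ge2|e_t|_H^2+\tfrac\beta{1-\beta}\big(|e_t|_H^2-|e_{t-1}|_H^2\big).$$

So the nonnegative quantity $|p_t|^2+\frac{h\beta}{1-\beta}|e_{t-1}|_H^2$ decreases in conditional expectation by at least $h(2-h)|e_t|_H^2$. Since $h<2$, the series $\sum_t\mathbb E|e_t|_H^2$ converges. ∎

### Proof of Theorem 8

**Upper bound.** At the start of each pass through the loop of Algorithm 1, we have $p=z_S$. This holds initially, and a pass changes $p$ by exactly $-\alpha_ix_i$. Lemma 5 gives $|\alpha_i/\langle x_i,p\rangle|\le V^{-2}$. By Lemma 4 the pass takes $O(\log\frac2V)$ rounds, whatever the current value of $e$.

After $T_1=O(d\log\frac2V)$ rounds we have $p=0$. Each round multiplies $\|s\|$ by at most $1+h$, so at that time $|e|\le(1+h)^{T_1}|e_0|$. Each further blank multiplies $e$ by $\beta$. Thus $O(T_1+\log\frac1\epsilon)$ blanks finish the teaching.

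**Lower bound in $\epsilon$.** By (2), $|e_t|\le\frac2\beta\|s_{t+1}\|$ and $|p_t|\le\|s_{t+1}\|+h|e_t|$. Hence $\|s_{t+1}\|\ge c\|s_t\|$, and $T=\Omega(\log\frac1\epsilon)$.

**Lower bound in $d$ and $V$.** Assume that $V\le1/(16d)$. Put $m=\lfloor d/2\rfloor$ and $v=\sqrt d\,V$, so that $4v\le\sqrt V$. Take $m$ mutually orthogonal planes with orthonormal bases $f_j,u_j$, and place the pair (6) in each, with this value of $v$. If $d$ is odd, add a unit vector orthogonal to all the planes. The earlier volume calculation gives $1\le M^2(m/v^2+1)\le M^2d/v^2$, so the volume is at least $V$.

Start from $e_0=\sum_ju_j$. If the student is taught at time $T$, then $|p_T|^2\le m/4$. So $\langle u_j,p_T\rangle\le\frac34$ for at least $m/2$ indices $j$.

Fix such a $j$, and let $D_t$ be the norm of the component of $s_t-s_0$ in plane $j$. Then $D_0=0$ and $D_T\ge\frac14$. An example from outside this plane acts on it as $A_0$, which fixes $s_0$ and does not increase the norm. Such a round does not increase $D_t$. An example from the plane has $|g_t|\le v+D_t$, so

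$$v+D_{t+1}\le(1+h)(v+D_t).$$

The number of examples taken from plane $j$ is therefore at least

$$\frac{\log(1/(4v))}{\log(1+h)}\ge\frac{\log(1/V)}{2\log(1+h)}.$$

Summing over these planes gives $T=\Omega(d\log\frac1V)$. ∎

### Proof of Lemma 10

Write $x=\sigma u+\tau x_\circ$, where $1-\mu^2\le\sigma^2\le1$. All constants below are uniform over this range of $\sigma$.

Let $X$ and $Y$ be the state maps for one showing of $x$ and of $x_\circ$. Each acts as $A$ along its example and as $A_0$ on the orthogonal complement. So for some $\theta<1$ and all $j$,

$$\|X^j\|,\ \|Y^j\|\le C,\qquad\|Y^j-\Pi_\circ\|\le C\theta^j.\tag{9}$$

For a word $W$ in $x$ and $x_\circ$, define its *multiplier* $m(W)$ as $\langle u,p\rangle$, where $(p,e)=W(u,u)$. The map $W$ fixes $(z,z)$ whenever $z\perp x,x_\circ$, and it preserves the states that lie in the plane of $u$ and $x_\circ$. Hence

$$\Pi_\circ W\Pi_\circ=R_u(m(W))\,\Pi_\circ.\tag{10}$$

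We will find a short list of words whose multipliers have product close to $\lambda$, and then join them with long anchor bouts.

**Step 1: an expanding word and a contracting word.** We have

$$X^j(u,u)=\big(u-(1-P_j)\sigma x,\ u-(1-E_j)\sigma x\big),$$

so $m(X^j)=1-\sigma^2(1-P_j)$. By (3), the number $\Lambda=m(X^k)$ satisfies $1+c\le-\Lambda\le|P_k|$.

The sequence $P_j$ tends to zero. It is not eventually zero, because $P_j=P_{j+1}=0$ would force $A^j(1,1)=0$, whereas $\det A=\beta\neq0$. Fix $j,j'$ with $P_j\ne P_{j'}$ and $|P_j|,|P_{j'}|\le\frac12$. The multipliers of $X^j$ and $X^{j'}$ have modulus at most $1-\sigma^2/2$, and they differ by $\sigma^2|P_j-P_{j'}|$. So one of these two words, which we call $Z$, satisfies $c\le|m(Z)|\le1-c$.

**Step 2: small corrections at every scale.** Write $m(X^kY^jX^k)=\Lambda^2+f_j$. Then $f_j$ is the $u$-component of the resting error of

$$X^k(Y^j-\Pi_\circ)X^k(u,u).$$

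The map $Y^j-\Pi_\circ$ acts as $\beta^j(I-\Pi)$ along $u$ and as $A^j$ along $x_\circ$. Thus $f_j=b\beta^j+f'_j$, where $f'_j$ satisfies the linear recurrence with characteristic polynomial $\chi$.

We compute $b$. Applying $I-\Pi$ to the $u$-component of $X^k(u,u)$ gives $\sigma^2(E_k-P_k)\,(0,u)$. The resting error of $X^k(0,u)$ is $\sigma(A^k)_{12}\,x$. Hence

$$b=\sigma^4(E_k-P_k)(A^k)_{12}.$$

By Cayley–Hamilton, $A^k=\omega A+\omega'I$ for some scalars $\omega,\omega'$. Here $\omega\ne0$, since otherwise $|P_k|=\beta^{k/2}<1$. We get $(A^k)_{12}=-h\omega$ and $E_k-P_k=\omega(E_1-P_1)=\omega h\beta$. Therefore $|b|=\sigma^4\omega^2h^2\beta\ge c$.

Let $F_j=\max(|f_j|,|f_{j+1}|,|f_{j+2}|)$. We have three estimates.

- $F_0\ge c$, because $f_2-(1+\beta-\eta)f_1+\beta f_0=b\chi(\beta)=b\eta\beta$.
- $F_j\le CF_{j+1}$, because $f_j$ satisfies the recurrence with characteristic polynomial $(z-\beta)\chi(z)$, whose constant term $-\beta^2$ is nonzero.
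- $F_j\le C\theta^j$, by (9).

For small $t$, let $j$ be the first index with $F_j\le t/2$. Then $j=O(\log\frac1t)$ and $F_j\ge ct$. Choose the index that attains the maximum in $F_j$, and take the logarithm of the corresponding multiplier. We obtain constants $t_0\le\frac12$ and $c_1>0$ with the following property. For every $t\in(0,t_0]$, some word $U=X^kY^{j}X^k$ of length $O(\log\frac1t)$ has

$$m(U)=\Lambda^2e^{\varphi},\qquad c_1t\le|\varphi|\le t.\tag{11}$$

**Step 3: expanding $\log|\lambda|$ in digits.** Put $\ell=\log\frac{2+|\lambda|}\delta$. If $|\lambda|<\delta/4$, replace $\lambda$ by $\delta/4$, which costs an error of at most $\delta/2$. Now $\big|\log|\lambda|\big|=O(\ell)$.

Let $t_i=2^{-i}t_0$, and choose $n=O(\ell)$ with $t_n\le\delta/(8+8|\lambda|)$. For $0\le i\le n$, let $U_i$ and $\varphi_i$ be given by (11) with $t=t_i$. Fix an integer constant

$$J\ge\max\Big(\frac2{c_1},\ \frac{2\log|P_k|}{c_1t_0}\Big).$$

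Our list will contain $J+d_i$ copies of $U_i$ and $2(J-d_i)$ copies of $X^k$ for each $i$. The integers $d_i\in[-J,J]$ are chosen below. The product of these multipliers is

$$\exp\Big(L_0+\sum_id_i\varphi_i\Big),\qquad L_0=\sum_{i=0}^nJ\,(4\log|\Lambda|+\varphi_i).$$

The number $L_0$ does not depend on the $d_i$, and $|L_0|=O(\ell)$.

Next we add words whose multipliers have a product $G$ of the right sign and roughly the right size. Take an even number of copies of $Z$, so that $\log|G|$ falls below $\log|\lambda|-L_0$. Add copies of $X^k$ until $\log|G|$ first reaches this value. Add one more if this is needed to give $G$ the sign of $\lambda$. We have added $O(\ell)$ words, and the remainder

$$\xi=\log|\lambda|-L_0-\log|G|$$

satisfies $|\xi|\le2\log|P_k|$.

For $i=0,\dots,n$ in turn, let $d_i$ be $\xi/\varphi_i$ rounded towards zero, and replace $\xi$ by $\xi-d_i\varphi_i$. After stage $i$ we have $|\xi|\le|\varphi_i|\le t_i$. Since $|\varphi_i|\ge c_1t_i$ and $t_{i-1}=2t_i$, every $|d_i|$ is at most $J$. The product of all multipliers in the list is $\lambda e^{-\xi}$ with $|\xi|\le t_n$. It differs from $\lambda$ by at most $2|\lambda|t_n\le\delta/4$.

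**Step 4: joining the words.** The list has $n'=O(\ell)$ words. Each has length $O(\ell)$ and, by (9), bounded norm. Form $W$ by inserting $Y^j$ before, between and after them.

Replacing the inserted factors by $\Pi_\circ$, one at a time, changes the product by at most $(n'+1)C^{2n'+1}\theta^j$. This is at most $\delta/4$ for some $j=O(\ell)$. By (10), the resulting product is $R_u(\lambda e^{-\xi})\Pi_\circ$. The three errors add up to at most $\delta$, and $W$ has length $O(\ell^2)$. ∎

### Proof of Theorem 11

The vectors $u=Qx/|Qx|$, for $x\ne x_\circ$, form a pool in $x_\circ^\perp$. Its volume is at least $V$, because $|\langle u,z\rangle|\ge|\langle x,z\rangle|$ for $z\perp x_\circ$.

We describe a phase that multiplies $\|s\|$ by at most $V/d$. Normalize so that $\|s\|=1$, and put $\zeta=V/(2d)$ and $\delta=\zeta V^3/(4d)$. Call a word from Lemma 10 with this $\delta$ a *lesson*. By Lemma 5 applied in $x_\circ^\perp$, write $Qp=\sum_{i\in S}\alpha_iu_i$ with $|S|\le d-1$ and $\alpha(S)\le1/V$.

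Begin with a lesson for $\lambda=1$. We maintain the invariant that, after $j\le d$ lessons,

$$s=(z_S,z_S)+r,\qquad\|r\|\le2j\delta/V\le\zeta V^2/2,$$

where $S$ is the set of remaining indices. It holds for $j=1$, and it implies $\|s\|\le2/V$.

While $\alpha(S)>\zeta$, choose $i\in S$ with $|\langle u_i,z_S\rangle|\ge V^2\alpha(S)$. The actual resting error then satisfies $|\langle u_i,p\rangle|\ge V^2\alpha(S)/2$. Give the lesson for $u_i$ with

$$\lambda=1-\frac{\alpha_i}{\langle u_i,p\rangle},\qquad|\lambda|\le1+\frac2{V^2},$$

and remove $i$ from $S$. The ideal result of this lesson is

$$R_{u_i}(\lambda)\Pi_\circ s=\Pi_\circ s-\alpha_i(u_i,u_i)=(z_{S\setminus\{i\}},z_{S\setminus\{i\}})+\Pi_\circ r.$$

The actual result differs from it by at most $\delta\|s\|\le2\delta/V$. Since $\|\Pi_\circ\|\le1$, the invariant is preserved.

When the loop ends, $\|s\|\le2\zeta=V/d$. The phase has at most $d$ lessons, each of length $O(\log^2\frac dV)$. Running $\lceil\log\frac1\epsilon/\log\frac dV\rceil$ phases proves the theorem. ∎

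### Proof of Theorem 12

We use the same pool in $x_\circ^\perp$. Let $z\perp x_\circ$ be nonzero, and decompose it by Lemma 5. Remove its terms one at a time, always choosing an index $i$ that maximizes $|\langle u_i,z_S\rangle|$. The factor $R_{u_i}(\lambda)$ with $\lambda=1-\alpha_i/\langle u_i,z_S\rangle$ sends $z_S$ to $z_{S\setminus\{i\}}$, and $|\lambda|\le2/V^2$. So a product of at most $d$ such factors sends $z$ to zero.

Start from the identity on $x_\circ^\perp$. As long as the current product is nonzero, choose a nonzero $z$ in its range, and multiply on the left by the factors that send $z$ to zero. The rank drops each time. We obtain $n\le d^2$ factors $R_1,\dots,R_n$, depending only on the pool, such that

$$(R_n\Pi_\circ)\cdots(R_1\Pi_\circ)=0,\qquad\|R_i\Pi_\circ\|\le2/V^2.$$

Replace each $R_i\Pi_\circ$ by a word from Lemma 10 with $\delta=(V^2/6)^{2d^2}$, and let $W$ be the concatenation. Each word has norm at most $3/V^2$, so telescoping gives

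$$\|W\|\le n\delta\,(3/V^2)^{n-1}\le\delta\,(6/V^2)^{d^2}=(V^2/6)^{d^2}.$$

Each word has length $O(d^4\log^2\frac2V)$, so $W$ has length $O(d^6\log^2\frac2V)$.

The periodic sequence repeats $W$. After

$$\Big\lceil\frac{\log(1/\epsilon)}{d^2\log(6/V^2)}\Big\rceil$$

periods, the state map has norm at most $\epsilon$. The student is then taught for all $w_0$ and $w^*$, and the total length is as claimed. ∎
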